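# Locally Private Community Detection with an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection is a basic task in the analysis of networks, whose edges are often sensitive. We study it under *local* edge differential privacy, where each vertex privatizes its own adjacency list. Randomized response solves the problem in the stochastic block model once the average degree exceeds about $\sqrt n$. This leaves open whether a better one-round protocol exists, and what each further round is worth. We answer both questions up to polylogarithmic factors: for constant privacy and signal parameters, the degree threshold for $r$ rounds is $n^{1/(r+1)}$. Below it, no fully interactive, purely private protocol does appreciably better than guessing. Above it, a protocol based on noisy random projections labels almost every vertex correctly. We also determine the dependence on the privacy and signal parameters, and show that locally private cut approximation with nearly linear additive error needs $\Omega(\log n/\log\log n)$ rounds.

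## 1 Introduction

Finding communities is one of the oldest problems in network analysis, and the stochastic block model (SBM) has been its standard test case for four decades [HLL83, Abb18]. The networks of interest record friendships, contacts and transactions, so the edges that reveal the communities are also the data that users want protected.

With a trusted curator, this protection is cheap. A recent algorithm satisfies pure edge differential privacy (DP) and finds a partition correlated with the communities at constant average degree, down to the non-private threshold [CSS26]. Much less is known in the *local* model, where there is no such curator. For a constant privacy budget, randomized response needs average degree about $\sqrt n$ [HSN22], and the guarantee for an interactive power iteration has a similar requirement [SM25]. To our knowledge, no lower bound has shown which part of this cost is inherent, even for one round.

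In this work, we determine the trade-off between degree and interaction. Our starting point is an idea of Imola, Epasto, Mahdian, Cohen-Addad and Mirrokni [IEM+23], developed for hierarchical clustering with a trusted curator. They split the vertices into groups, compress a spectral embedding by a random projection, and add noise only after compressing. A projection acts on each adjacency row separately, so vertices can apply it themselves. The sketches published by one group can then serve as the projection for the next. With the right sketch dimension, this turns out to be nearly optimal among all local protocols.

**Main contributions.** Let $d$ be the average degree, $\theta$ the strength of the communities and $\epsilon$ the privacy parameter. Our results depend on two quantities:

$$K=\max\{1,\epsilon^2d\},\qquad \Lambda=\min\{\theta^2d,\ \epsilon^2\theta^2d^2\}.$$

Informally, a vertex can publish $K$ statistics before privacy noise dominates sampling noise, and each round multiplies the signal-to-noise ratio by $\Lambda$.

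First, we show in Section 4 that, for any fixed $r$, every $r$-round protocol fails when $K\Lambda^r\ll n$ and $d=o(n)$. The bound allows every vertex to speak in every round, messages of any length, and unbounded computation. The main obstacle is that each edge is known to *two* vertices. We remove it with an exact simulation that feeds small negative edge weights to the randomizers.

Second, in Section 5 we give an $r$-round protocol that succeeds when $K\Lambda^r\ge n(\log n)^{16r}$. For constant $\epsilon$ and $\theta$, one round therefore needs degree $n^{1/2}$, two rounds need $n^{1/3}$, and $r$ rounds need $n^{1/(r+1)}$, up to polylogarithmic factors.

Finally, we deduce a worst-case consequence. Approximating all cuts in $r$ local rounds requires additive error $\Omega(n^{1+1/(r+1)})$, even when a constant multiplicative error is allowed.

## 2 Related Work

**Private community detection.** Algorithms with a trusted curator appear in [SNVT22, CCd+23, IEM+23, CEK+26, CSS26]. Randomized response, which is local, is analyzed in [HSN22] above degree $\sqrt n$, and in [SNVT22] for $\epsilon=\Omega(\log n)$. Noisy power iterations for graph clustering are studied in [SM25, KSPG25].

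**Private projections.** Our protocol is a block noisy power method [HR13, HP14]. It takes from [IEM+23] the combination of vertex splitting, which goes back to [McS01], with projecting before adding noise. That work uses logarithmic dimension, for which our analysis would only give the exponent $1/r$. We use dimension about $\epsilon^2d$. On a small data universe, pure DP is known to come within logarithmic factors of Gaussian accuracy [HT10, Nik23]. Lemma 4 is a version of this suited to iteration.

**Interaction in local privacy.** Round separations are known for pointer chasing in the sequentially interactive model [JMR20]. For graphs, the role of interaction has been studied for subgraph counting [ELRS23, CP26].

**Information bounds.** Geometric growth of information also underlies query lower bounds for PCA [SER18]. Chen and Grossman [CG19] prove broadcast lower bounds for a planted problem on directed graphs, where no edge is shared. The second half of our Lemma 3 adapts the tensorization argument for two-party correlation estimation from [LCV17, HLPS19].

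## 3 Preliminaries

### 3.1 Community Detection

The labels $\sigma\in\{\pm1\}^n$ are uniform. Let $p=d/n\le1/2$ and $\theta\in(0,1]$. Given $\sigma$, each pair $\{u,v\}$ is an edge of $G$ independently with probability

$$p_{uv}=p(1+\theta\sigma_u\sigma_v).$$

The parameters are public. We write $A_u$ for row $u$ of the adjacency matrix. The *overlap* of an estimate $\hat\sigma\in\{\pm1\}^n$ is $\mathrm{ov}=|\langle\hat\sigma,\sigma\rangle|/n$.

### 3.2 Local Edge Differential Privacy

In each of $r$ rounds, all vertices broadcast simultaneously. The message of $u$ may depend on $A_u$, on earlier rounds, and on public and private coins. The output is computed from the transcript $\Pi$ and the public coins.

Fix the public coins. The *strategy* of a party maps a transcript $\pi$ to the product, over rounds, of the conditional probability of that party's message in $\pi$ given the earlier rounds of $\pi$. Writing $Q_u(\pi\mid A_u)$ for the strategy of $u$, we have

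$$\Pr[\Pi=\pi\mid G]=\prod_uQ_u(\pi\mid A_u).$$

**Definition 1.** A protocol is *$\epsilon$-locally edge private* ($\epsilon$-LEDP) if $Q_u(\pi\mid a)\le e^\epsilon Q_u(\pi\mid a')$ for all public coins, vertices $u$, transcripts $\pi$, and rows $a,a'$ that differ in one entry.

This includes the usual protocols whose per-round budgets sum to at most $\epsilon$ [DLR+22, ELRS23]. Our notation treats messages as discrete. For general messages, read probabilities as densities relative to each vertex's behavior on the zero row.

**Additional notation.** Logarithms are natural, and $C,c>0$ are absolute constants that may change between uses. We write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Recall that $H$ is a metric, $H^2$ is jointly convex, and $H^2\le\mathrm{KL}$. If $|\log(P/P')|\le\lambda$ everywhere, then $\mathrm{KL}(P\|P')\le\lambda^2/2$ [BS16].

For uniform $\tau\in\{\pm1\}^N$ and an observation $W$, the *leak* of coordinate $v$ is

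$$\mathrm{leak}(v)=\mathbb E\big[\,\mathbb E[\tau_v\mid\tau_{-v},W]^2\,\big].$$

The following facts are standard, and Appendix A.1 recalls their proofs.

**Fact 1.**

(a) $I(\tau;W)\le\sum_v\mathrm{leak}(v)$.

(b) $\mathrm{leak}(v)\le H^2(P_+,P_-)$, where $P_\pm$ is the law of $(\tau_{-v},W)$ given $\tau_v=\pm1$.

(c) Suppose that, for each $w$, the function $F_w(\tau)$ is odd and changes by at most $\lambda$ when one coordinate flips. Then $\mathbb E[F_W(\tau)^2]\le N\lambda^2(I(\tau;W)+1)$.

## 4 Lower Bounds

We show that the information in the transcript about the labels grows by a factor of at most about $\Lambda$ per round.

**Theorem 1.** Let $\epsilon\le1$, $r\ge1$ and $d\le n/(128r)$. Every $r$-round $\epsilon$-LEDP protocol satisfies

$$\mathbb E[\mathrm{ov}^2]\le\frac{C^r\,K\max\{1,\Lambda\}^r}{n}.$$

In particular, $\mathbb E[\mathrm{ov}^2]\le(Cd)^{r+1}/n$ when $d\ge1$.

Since $K\Lambda=\epsilon^2\theta^2d^2$, no one-round protocol works when $\epsilon\theta d=o(\sqrt n)$ and $d=o(n)$. At constant degree, constant overlap needs $\Omega(\log n)$ rounds. The theorem also limits cut release on worst-case graphs. Let $w(S)$ be the number of edges leaving $S$.

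**Corollary 1.** Let $\epsilon\le1$, $1\le r\le c\log n$, and $n$ be large. Suppose that, on every graph, an $r$-round $\epsilon$-LEDP protocol outputs with probability at least $2/3$ a function $\hat w$ such that

$$w(S)/\alpha-B\le\hat w(S)\le\alpha w(S)+B\quad\text{for all }S.$$

Then $\alpha B=\Omega(n^{1+1/(r+1)})$.

For $r=1$ and constant $\epsilon,\alpha$, this matches the error of adding noise to every pair [GRU12]. Nearly linear additive error is achievable with a trusted curator [EKK+26], but locally it needs $\Omega(\log n/\log\log n)$ rounds. The corollary is proved in Appendix A.3.

### 4.1 Proof of Theorem 1

Shared edges let neighbors communicate covertly. A vertex $v$ can publish, for every $u$, a noisy bit that is correlated with a secret of $v$ only if $uv$ is an edge. True neighbors know which bits to read, and an outside observer does not. So the public information after one round need not control the next.

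We therefore induct over a class of protocols. Each step removes one round and one vertex, and makes the edges of that vertex unshared. We begin with two properties of strategies. The first comes from the sequence form in game theory [vS96].

**Lemma 1.**

(a) An affine combination of strategies of one party is a strategy, provided it is nonnegative.

(b) If $P=\prod_wQ_w$ and $P'=\prod_wQ'_w$ are products of strategies with $|\log(Q_w/Q'_w)|\le\lambda_w$, then $\mathrm{KL}(P\|P')\le\frac12\sum_w\lambda_w^2$.

*Proof.* A function $Q^t$ is a $t$-round strategy exactly when it is nonnegative and belongs to a sequence $Q^0=1,Q^1,\dots,Q^t$ with two properties. Each $Q^s$ depends only on the rounds before $s$ and the party's own message in round $s$. Summing $Q^s$ over that message gives $Q^{s-1}$. These conditions are affine, which proves (a).

For (b), we have $\mathrm{KL}(P\|P')=\sum_w\mathbb E_P\log(Q_w/Q'_w)$. Term $w$ is the divergence between $P$ and the transcript law in which only $Q_w$ is replaced, so it is at most $\lambda_w^2/2$. ∎

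The truncations $Q^s$ are sums of values of $Q^t$, so they inherit its likelihood-ratio bounds.

**Definition 2.** A *$(t,\epsilon,\eta)$-relaxed protocol* runs for $t$ rounds on at most $n$ vertices, whose labels and edges are drawn with the same $p$ and $\theta$. The strategy of vertex $v$ may depend on $A_v$ and $\sigma_v$. An extra party, the *informant*, has a strategy $Q_0$ that may depend on all labels but on no edges. It speaks in every round and once more after the last. Changing one edge changes the logarithm of each strategy by at most $\epsilon$, and flipping one label changes it by at most $\eta$.

The next lemma is the key step. Fix a relaxed protocol, a vertex $u$ and a number $\beta$. Let $R$ contain each vertex other than $u$ independently with probability $\beta$. Define new strategies as follows.

- Let $Q_u^R=\mathbb E_XQ_u(\cdot\mid X,\sigma_u)$, where $X_v\sim\mathrm{Ber}(p_{uv}/\beta)$ independently for $v\in R$, and $X_v=0$ otherwise.
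- For $v\ne u$, view $Q_v$ as a function of the entry $A_{vu}$ and extend it to real arguments by $Q_v[x]=(1-x)Q_v[0]+xQ_v[1]$. Let $Q_v^R=Q_v[x_v]$, where

$$x_v=1\ \text{ if }v\in R,\qquad x_v=\frac{p_{uv}-\beta}{1-\beta}\ \text{ if }v\notin R.$$

**Lemma 2.** Suppose $\epsilon\le2$ and $2p\le\beta\le1/64$.

(a) $\Pr[\Pi=\pi\mid\sigma,G-u]=\mathbb E_R\big[Q_0(\pi)\,Q_u^R(\pi)\prod_{v\ne u}Q_v^R(\pi)\big]$.

(b) For $v\neq u$, the function $Q_v^R$ is a strategy. Its logarithm changes by at most $(1+32\beta)\epsilon$ when an edge of $G-u$ changes, by at most $32\epsilon\theta p$ when $\sigma_u$ flips, and by at most $2\eta+32\epsilon\theta p$ when $\sigma_v$ flips.

*Proof.* Treat the copy of $A_{uv}$ read by $u$ and the copy read by $v$ as separate variables. The product of all strategies is affine in each of these variables, and the pairs are independent across $v$. Its expectation therefore depends only on the two means and the mixed moment of each pair. In the original protocol, all three equal $p_{uv}$. In the new one,

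$$\mathbb EX_v=p_{uv},\qquad\mathbb Ex_v=\beta+(p_{uv}-\beta)=p_{uv},\qquad\mathbb E[X_vx_v]=p_{uv},$$

where the last equality holds because $X_v=1$ forces $x_v=1$. This proves (a).

Part (b) is immediate for $v\in R$. For $v\notin R$ we have $x_v\in[-2\beta,0]$. Transcripts with $Q_v[0]=0$ have $Q_v=0$ on every input and can be ignored. Otherwise write

$$Q_v^R=Q_v[0]\,\big(1+x_v(\varrho-1)\big),\qquad\varrho=Q_v[1]/Q_v[0].$$

Privacy gives $|\varrho-1|\le e^\epsilon-1\le4\epsilon$, so $|x_v(\varrho-1)|\le8\beta\epsilon\le1/4$. Hence $Q_v^R\ge0$, and Lemma 1(a) shows that it is a strategy. The second factor has logarithm at most $16\beta\epsilon$ in absolute value, which gives the bound for edges.

Flipping $\sigma_u$ or $\sigma_v$ moves $x_v$ by at most $4\theta p$. This changes the logarithm by at most $2\cdot4\theta p\cdot4\epsilon$. Flipping $\sigma_v$ also moves $\log Q_v[0]$ by at most $\eta$ and moves $\varrho$ by at most $2e^2\eta\le15\eta$. These changes add at most $\eta+60\beta\eta\le2\eta$. ∎

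Once $R$ is fixed, only $u$ sees the row $X$. This leaves a two-party problem between $u$ and everyone else.

We will use the following observation. Let $a(x)$ change by a factor of at most $e^\epsilon\le e^2$ when one bit of $x$ changes, and let $X$ have independent Bernoulli coordinates. Then

$$\text{moving one mean }\mathbb EX_v\text{ by }\Delta\text{ moves }\log\mathbb E\,a(X)\text{ by at most }30\epsilon|\Delta|.\tag{1}$$

Indeed, as a function of $y=\mathbb EX_v$, the expectation is proportional to $1+y(\varrho-1)$ for some $\varrho\in[e^{-\epsilon},e^\epsilon]$. Its logarithmic derivative is at most $4\epsilon e^2$ in absolute value.

**Lemma 3.** Let $\epsilon\le2$ and $q\le1/2$, and let $\tau$ be uniform on $\{\pm1\}^R$. For $\zeta\in\{-1,0,1\}^R$, consider the experiment that draws $X_v\sim\mathrm{Ber}(q(1+\theta\zeta_v\tau_v))$ independently and then draws $W$ from a fixed channel of the form

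$$\Pr[W=w\mid X=x,\tau]=a_w(x)\,b_w(\tau).$$

Suppose each $a_w$ changes by a factor of at most $e^\epsilon$ when one bit changes. Let $P_\zeta$ be the law of $(\tau,W)$, and suppose that every coordinate of $\tau$ has leak at most $J$ under every $P_\zeta$. Then

$$H^2(P_{\mathbf1},P_{-\mathbf1})\le C\epsilon^2\theta^2q^2|R|+C\min\{\theta^2q|R|,\ \epsilon^2\theta^2q^2|R|^2\}\,J.$$

The proof is in Appendix A.2. We can now carry out the induction.

*Proof of Theorem 1.* Fix the public coins. Set $\beta=1/(64r)$ and $q=p/\beta\le1/2$. Define

$$\epsilon_r=\epsilon,\quad\eta_r=0,\qquad\epsilon_{t-1}=(1+32\beta)\epsilon_t,\quad\eta_{t-1}=2\eta_t+60\epsilon_t\theta q.$$

Then $\epsilon_t\le2\epsilon$ and $\eta_t\le120\cdot2^r\epsilon\theta q$ for $0\le t\le r$. Let $J_t\le1$ be the supremum of the leak of a label to the transcript, over all vertices and all $(t,\epsilon_t,\eta_t)$-relaxed protocols. With no rounds, only the informant speaks, so $J_0\le\eta_0^2$.

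Now fix such a protocol with $t\ge1$, and a vertex $u$. Let $M^R_\pm$ be the law of $(\sigma_{-u},\Pi)$ when $\sigma_u=\pm1$ and the parties use the strategies of Lemma 2. By Fact 1(b), Lemma 2(a) and convexity,

$$\mathrm{leak}(u)\le\mathbb E_R\,H^2(M_+^R,M_-^R).$$

Fix $R$. For $\zeta\in\{-1,0,1\}^R$, let $N_\zeta$ be obtained from $M_+^R$ by changing only the law of $X$, to $X_v\sim\mathrm{Ber}(q(1+\theta\zeta_v\sigma_v))$ for $v\in R$. Thus $N_{\mathbf1}=M_+^R$. We pass from $M_+^R$ to $M_-^R$ through $N_{-\mathbf1}$.

*Comparing $N_{-\mathbf1}$ with $M_-^R$.* These use the same law of $X$ and differ only in the value of $\sigma_u$ given to the strategies. Condition on $\sigma_{-u}$ and $G-u$. Lemmas 1(b) and 2(b), followed by convexity, give

$$H^2(N_{-\mathbf1},M_-^R)\le\eta_t^2+\tfrac n2(32\epsilon_t\theta p)^2.\tag{2}$$

*Comparing $N_{\mathbf1}$ with $N_{-\mathbf1}$.* Let $\tau=\sigma_R$. Let $W$ consist of the labels outside $R\cup\{u\}$, the first $t-1$ rounds, and the message of $u$ in round $t$. The two laws differ only in the strategy of $u$. Their likelihood ratio is therefore a function of $(\tau,W)$, and passing to $(\tau,W)$ preserves their Hellinger distance.

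The channel from $(X,\tau)$ to $W$ has the form in Lemma 3. The factor $a_w(x)$ is $Q_u(\cdot\mid x,+1)$. The factor $b_w(\tau)$ is a constant times the product of the other strategies, truncated after round $t-1$ and averaged over $G-u$.

To bound the leaks, merge $u$ into the informant, and regard its message in round $t$ as the informant's closing message. For every $\zeta$, this gives a relaxed protocol with $t-1$ rounds on the remaining vertices. By (1), one label changes the logarithm of the new informant's strategy by at most $\eta_t+60\epsilon_t\theta q$. Together with Lemma 2(b), this shows that the new protocol is $(t-1,\epsilon_{t-1},\eta_{t-1})$-relaxed. So Lemma 3 applies with $J=J_{t-1}$.

*The recursion.* We have $\mathbb E|R|\le\beta n$, $\mathbb E|R|^2\le\beta^2n^2+\beta n$ and $q\beta n=d$. Combine Lemma 3 with (2) by the triangle inequality, and average over $R$. Using $J_{t-1}\le1$ and $K\Lambda=\epsilon^2\theta^2d^2$, we obtain

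$$J_t\le C\Lambda J_{t-1}+C\,r\,\frac{K\Lambda}{n}+2\eta_t^2.$$

Since $\Lambda\le n$, we also have $\eta_t^2\le C4^rr^2K\Lambda/n^2\le C4^rr^2K/n$. Put $\Lambda_+=\max\{1,\Lambda\}$ and $L=C4^rr^2K/n$, with a large enough constant. Then $J_0\le L$ and $J_t\le C\Lambda_+J_{t-1}+L\Lambda_+$. By induction,

$$J_r\le L\big((C+1)\Lambda_+\big)^r.$$

The original protocol is $(r,\epsilon,0)$-relaxed, so Fact 1(a) gives $I(\sigma;\Pi)\le nJ_r$. Applying Fact 1(c) to $\langle\hat\sigma,\sigma\rangle$ yields $\mathbb E[\mathrm{ov}^2]\le4(nJ_r+1)/n$. Since $K\ge1$, this is the claimed bound. ∎

## 5 Algorithms for Locally Private Community Detection

In this section we match Theorem 1. Section 5.1 gives a noise distribution that is purely private and nearly Gaussian. Section 5.2 uses it to release projections of the adjacency rows.

### 5.1 Nearly Gaussian Noise with Pure Privacy

Let $y_1,\dots,y_m\in\mathbb R^k$ be public vectors of norm at most $\rho$. A vertex with row $a\in\{0,1\}^m$ wants to release $\sum_va_vy_v$. Laplace noise can lose a factor $\sqrt k$ compared with Gaussian noise, which would change our exponent. For $s>0$, define instead

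$$\mathcal C=\{x:|\langle x,y_v\rangle|\le\epsilon s\text{ for all }v\},\qquad h(z)=\max_{x\in\mathcal C}\big(\langle z,x\rangle-\tfrac12\|x\|^2\big).$$

Since $\mathcal C$ contains a ball around the origin, $e^{-h}$ is integrable. Let $Z$ have density proportional to $e^{-h}$.

**Lemma 4.** Releasing $\sum_va_vy_v+sZ$ is $\epsilon$-DP in $a$. The law of $Z$ is within total variation distance $2m\exp(-\epsilon^2s^2/(2\rho^2))$ of $\mathcal N(0,I_k)$.

*Proof.* The definition of $\mathcal C$ gives $|h(z+y_v/s)-h(z)|\le\epsilon$, which proves privacy.

The gradient of $h$ is the Euclidean projection onto $\mathcal C$, so it is $1$-Lipschitz. We use the known fact that such a gradient is subgaussian (see [Neg22]). Indeed, exponentiating and integrating $h(z-\xi)\le h(z)-\langle\nabla h(z),\xi\rangle+\|\xi\|^2/2$ gives

$$\mathbb E\,e^{\langle\nabla h(Z),\xi\rangle}\le e^{\|\xi\|^2/2}.$$

If $Z\notin\mathcal C$, its projection lies on the boundary of $\mathcal C$, so $|\langle\nabla h(Z),y_v\rangle|=\epsilon s$ for some $v$. A union bound gives $\Pr[Z\notin\mathcal C]\le2m\exp(-\epsilon^2s^2/(2\rho^2))$.

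Finally, $h(z)\le\|z\|^2/2$, with equality on $\mathcal C$. So on $\mathcal C$ the density of $Z$ is at most the Gaussian density, and the total variation distance is at most $\Pr[Z\notin\mathcal C]$. ∎

### 5.2 Iterated Private Projections

A random projection to $k$ dimensions captures about a $k/n$ fraction of the squared norm of the label vector. Releasing the sketch of a row costs noise of variance about $k/\epsilon^2$ per coordinate, while the random edges already contribute variance about $d$. We therefore take $k\approx\epsilon^2d$. Each round reads a fresh block of the adjacency matrix, which is independent of the projection applied to it.

> **Algorithm 1: LocalSketch**
>
> **Input:** rows $A_u$ held by the vertices, and parameters $d$, $\epsilon$ and $r\le\log n$.
>
> 1. Set $k=\lceil\epsilon^2d\rceil$ and $m=\lfloor n/\log^2n\rfloor$. Fix disjoint sets $V_0,\dots,V_{r-1}$ of size $m$, and let $V_r$ contain all other vertices.
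> 2. Publicly draw $y_v\sim\mathcal N(0,I_k)$ for each $v\in V_0$.
> 3. In round $t=1,\dots,r$, set $\rho_t=\max_{v\in V_{t-1}}\|y_v\|$ and $s_t=3\rho_t\sqrt{\log n}/\epsilon$. Each $u\in V_t$ draws $Z_u$ as in Lemma 4 for $(y_v)_{v\in V_{t-1}}$ and $s_t$, and publishes
> $$y_u=\sum_{v\in V_{t-1}}(A_{uv}-p)\,y_v+s_tZ_u.$$
> 4. Label $V_r$ by the signs of the top left singular vector of the matrix with rows $(y_u)_{u\in V_r}$. Label the other vertices arbitrarily.

**Theorem 2 (Privacy).** LocalSketch is an $r$-round $\epsilon$-LEDP protocol on every input graph.

*Proof.* Each vertex speaks at most once. For every history, its message is a public translate of the release in Lemma 4. ∎

**Theorem 3 (Utility).** Let $\epsilon\le1$ and $1\le r\le\log n$, and suppose $K\Lambda^r\ge n(\log n)^{16r}$. With probability $1-O(1/\log n)$, LocalSketch has overlap $1-O(1/\log n)$.

The proof is in Appendix B, and we have not optimized the power of the logarithm. Theorems 1 and 3 place the threshold at the solution of $K\Lambda^r=n$, which is

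$$d_r=\max\left\{\Big(\frac{n}{\epsilon^2\theta^{2r}}\Big)^{1/(r+1)},\ \frac{n^{1/(2r)}}{\epsilon\theta}\right\}.$$

**Corollary 2.** Fix $r$, let $d=o(n)$, and let $\epsilon,\theta\in(0,1]$ depend on $n$ arbitrarily. If $d=o(d_r)$, every $r$-round $\epsilon$-LEDP protocol has overlap $o(1)$ with high probability. If $d\ge d_r\log^{16}n$, LocalSketch has overlap $1-o(1)$ with high probability.

*Proof.* We have $K\Lambda^r=\min\{\epsilon^2\theta^{2r}d^{r+1},(\epsilon\theta d)^{2r}\}$. This is at most $n(d/d_r)^{r+1}$ for $d\le d_r$, and at least $n(d/d_r)^{r+1}$ for $d\ge d_r$. Also $K=o(n)$. Apply Theorems 1 and 3. ∎

For example, let $\epsilon$ and $\theta$ be constants. If $d=n^a$ with $0<a<1$ and $1/a$ not an integer, exactly $\lfloor1/a\rfloor$ rounds are necessary and sufficient for constant overlap. The two theorems also allow $r$ to grow. They show that the optimal number of rounds is $\Theta(\log n/\log d)$ throughout $\log^{32}n\le d\le\sqrt n$.

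## 6 Conclusion

We have determined, up to polylogarithmic factors, the degree at which locally private community detection becomes possible in $r$ rounds. Noisy projections in which each vertex speaks once are nearly optimal, even among protocols in which both endpoints of every edge speak in every round. Our lower bound is for pure privacy, and we do not extend it to $(\epsilon,\delta)$-privacy. Our results also leave open the exact logarithmic factors, and whether unlimited interaction suffices at constant degree.

## A Omitted proofs from Sections 3 and 4

### A.1 Proof of Fact 1

For (a), independence of the coordinates gives $I(\tau;W)\le\sum_vI(\tau_v;W\mid\tau_{-v})$. A sign with mean $b$ has divergence at most $b^2$ from a uniform sign.

For (b), $\mathrm{leak}(v)=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le H^2(P_+,P_-)$.

For (c), under the uniform law each $F_w$ is centered. By the bounded differences inequality, it is subgaussian with variance proxy $N\lambda^2/4$. Hence $\mathbb E\exp(F_w^2/(N\lambda^2))\le\sqrt2$. Apply the Donsker–Varadhan inequality to the law of $\tau$ given $W=w$, and average over $w$. ∎

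### A.2 Proof of Lemma 3

We prove the bound once for each term in the minimum. Let $f_w(z)=\mathbb E\,a_w(X)$, where $X_v\sim\mathrm{Ber}(q(1+\theta z_v))$ independently. Then

$$P_{\pm\mathbf1}(\tau,w)=2^{-|R|}b_w(\tau)f_w(\pm\tau),\qquad P_{\mathbf0}(\tau,w)=2^{-|R|}b_w(\tau)f_w(0).$$

**The bound with $\epsilon^2\theta^2q^2|R|^2$.** The log-likelihood ratio $F_w(\tau)=\log(f_w(\tau)/f_w(-\tau))$ is odd. By (1), it changes by at most $120\epsilon\theta q$ when one coordinate flips. Since $1-e^{-x}\le x$,

$$H^2(P_{\mathbf1},P_{-\mathbf1})\le\tfrac14\big(\mathbb E_{P_{\mathbf1}}F^2+\mathbb E_{P_{-\mathbf1}}F^2\big).$$

Under either law, Fact 1(a) gives $I(\tau;W)\le|R|J$. Fact 1(c) then bounds the right side by $C\epsilon^2\theta^2q^2|R|(|R|J+1)$.

**The bound with $\theta^2q|R|$.** We show that

$$\mathrm{KL}(P_{\mathbf1}\|P_{\mathbf0})\le|R|\big(16\epsilon^2\theta^2q^2+15\theta^2qJ\big).\tag{3}$$

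The same argument with $-\theta$ in place of $\theta$ applies to $P_{-\mathbf1}$, and the triangle inequality for $H$ then finishes the proof. Unless stated otherwise, we work in the experiment $\zeta=\mathbf1$.

*Step 1: an identity.* Suppose $U$ is generated from a pair $(S,T)$ by a channel of the form $a_U(S)b_U(T)$. For a fixed value $u$, write $\bar a_u(T)=\mathbb E[a_u(S)\mid T]$ and $\bar b_u(S)=\mathbb E[b_u(T)\mid S]$. Given $U=u$, the laws of $(S,T)$, $S$ and $T$ have densities $a_ub_u/P(u)$, $a_u\bar b_u/P(u)$ and $\bar a_ub_u/P(u)$ relative to their priors. Therefore

$$I(S;T)-I(S;T\mid U)=\mathbb E\log\frac{\bar a_U(T)\,\bar b_U(S)}{P(U)}.\tag{4}$$

*Step 2: reduction to one coordinate.* Apply (4) to $(X,\tau,W)$. Its right side splits as

$$\mathbb E\log\frac{f_W(\tau)}{f_W(0)}+\mathbb E\log\frac{f_W(0)\,\bar b_W(X)}{P(W)}.$$

The first term is $\mathrm{KL}(P_{\mathbf1}\|P_{\mathbf0})$. The second is the divergence of the law of $(X,W)$ from the probability distribution $P(w)P(x)a_w(x)/f_w(0)$, so it is nonnegative.

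Order $R$ and put $U_v=(W,X_{<v},\tau_{>v})$. The pairs $(X_v,\tau_v)$ are independent, so $I(X;\tau)=\sum_vI(X_v;\tau_v)$. The chain rule gives

$$I(X;\tau\mid W)=\sum_vI(X_v;\tau\mid W,X_{<v})\ge\sum_vI(X_v;\tau_v\mid U_v).$$

Hence

$$\mathrm{KL}(P_{\mathbf1}\|P_{\mathbf0})\le\sum_vD_v,\qquad D_v=I(X_v;\tau_v)-I(X_v;\tau_v\mid U_v).$$

*Step 3: one coordinate.* Fix $v$ and write $U=U_v$. Given $X_{\le v}$ and $\tau_{\ge v}$, the remaining variables $X_{>v}$ and $\tau_{<v}$ are independent, and their laws do not depend on $(X_v,\tau_v)$. So the channel from $(X_v,\tau_v)$ to $U$ also factorizes, and we can normalize it as

$$\Pr[U=u\mid X_v=x,\tau_v=z]=\nu(u)\,\alpha_u(x)\,(1+\kappa_uz),\qquad\mathbb E\,\alpha_u(X_v)=1.$$

Here $\alpha_u(1)/\alpha_u(0)\in[e^{-\epsilon},e^\epsilon]$, so $\alpha_u\le e^2$ and $|\alpha_u(1)-\alpha_u(0)|\le4\epsilon$. Let $\zeta'$ be obtained from $\mathbf1$ by setting coordinate $v$ to $0$. In the experiment $\zeta'$, the variables $X_v$ and $\tau_v$ are independent. Thus $\nu$ is the law of $U$ in that experiment, and $\kappa_U=\mathbb E_{\zeta'}[\tau_v\mid U]$.

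Put $\gamma_u=\theta q(\alpha_u(1)-\alpha_u(0))$ and $\phi(x)=\mathbb E[\tau_v\mid X_v=x]$. Direct calculation gives

$$\mathbb E[\alpha_u(X_v)\mid\tau_v]=1+\gamma_u\tau_v,\qquad\mathbb E[\alpha_u\phi]=\gamma_u,\qquad\mathbb E\phi^2=\frac{\theta^2q}{1-q}\le2\theta^2q.$$

The law of $U$ in the experiment $\mathbf1$ is $\nu(u)(1+\gamma_u\kappa_u)$. Both this law and $\nu$ have total mass one, so

$$\mathbb E_\nu[\gamma_U\kappa_U]=0.\tag{5}$$

By (4),

$$D_v=\mathbb E\log(1+\gamma_U\tau_v)+\mathbb E\log(1+\kappa_U\phi(X_v))-\mathbb E\log(1+\gamma_U\kappa_U).$$

The last expectation is the divergence of the law of $U$ from $\nu$, so it is nonnegative. Applying $\log(1+x)\le x$ to the first two gives

$$D_v\le\sum_u\nu(u)\Big(\gamma_u(\gamma_u+\kappa_u)+\kappa_u\big(\gamma_u+\kappa_u\,\mathbb E[\alpha_u\phi^2]\big)\Big).$$

The cross terms vanish by (5). Therefore

$$D_v\le16\epsilon^2\theta^2q^2+15\theta^2q\,\mathbb E_\nu\kappa_U^2.$$

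Finally, in the experiment $\zeta'$, the law of $\tau_v$ given $(W,X,\tau_{-v})$ is proportional to $b_W(\tau)$ and does not depend on $X$. Since $U$ is a function of these variables, Jensen's inequality bounds $\mathbb E_\nu\kappa_U^2$ by the leak of $v$ under $P_{\zeta'}$. This is at most $J$, and summing over $v$ proves (3). ∎

### A.3 Proof of Corollary 1

Run the protocol on the SBM with $\theta=1$ and $d=c_1n^{1/(r+1)}$. Choose the absolute constant $c_1$ so that Theorem 1 gives $\mathbb E[\mathrm{ov}^2]\le1/100$. If $c$ is small enough and $n$ is large, then $50\le d\le n/(128r)$.

Identify cuts with vectors $x\in\{\pm1\}^n$, and call $x$ *balanced* if $|\langle x,\mathbf1\rangle|\le n/3$. The cut $\sigma$ contains no edges and is balanced with probability $1-o(1)$. Given $\sigma$, the expected size of the cut $x$ is

$$\frac p4\big(n^2+\langle\sigma,\mathbf1\rangle^2-\langle x,\mathbf1\rangle^2-\langle x,\sigma\rangle^2\big).$$

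This is at least $dn/6$ when $x$ is balanced and has overlap at most $1/3$. By a Chernoff bound, all such cuts have more than $dn/12$ edges, except with probability $2^ne^{-dn/48}=o(1)$.

Let $\hat\sigma$ minimize $\hat w$ over balanced cuts. When the protocol succeeds and $\sigma$ is balanced,

$$w(\hat\sigma)\le\alpha(\hat w(\sigma)+B)\le2\alpha B.$$

If $\alpha B\le dn/24$, the overlap exceeds $1/3$ with probability at least $1/2$. Then $\mathbb E[\mathrm{ov}^2]\ge1/18$, a contradiction. ∎

## B Omitted proofs from Section 5

### B.1 Proof of Theorem 3

Write $\ell=\log n$, take $n$ large, and condition on $\sigma$. By Lemma 4, each $Z_u$ is within total variation distance $2n^{-3}$ of a standard Gaussian, whatever the history. We may therefore assume that all $Z_u$ are independent standard Gaussians, at a cost of $2n^{-2}$ in probability.

Let $Y_t$ be the matrix with rows $(y_u)_{u\in V_t}$, and let $\sigma^t$ be the restriction of $\sigma$ to $V_t$. For a matrix $Y$ with $k$ columns and rows $y_u$, define the norm

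$$\|Y\|_*=\max\Big\{\frac{\|Y\|_{\mathrm{op}}}{\sqrt n},\ \max_u\frac{\|y_u\|}{\sqrt k}\Big\}.$$

Put $\omega=\sqrt k/\epsilon$. Since $K\le k\le\min\{2K,n\}$, we have

$$\omega\ge\max\{1,\sqrt d\},\qquad\theta d/\omega\ge\sqrt{\Lambda/2},\qquad s_t\le3\omega\sqrt\ell\,\|Y_{t-1}\|_*.$$

**One round.** We can write

$$Y_t=\sigma^t\mu_t^\top+E_t,\qquad\mu_t=\theta p\,Y_{t-1}^\top\sigma^{t-1},\qquad E_t=B_tY_{t-1}+s_t\Gamma_t.$$

Here $B_t$ is the $V_t\times V_{t-1}$ matrix with entries $A_{uv}-p_{uv}$, and $\Gamma_t$ is a standard Gaussian matrix. Both are independent of the earlier rounds.

Let $\xi_t=\ell^2\omega\|Y_{t-1}\|_*$. We claim that, given the earlier rounds, with probability $1-O(\ell^{-3})$,

$$\|E_t\|_*\le\xi_t\qquad\text{and}\qquad\|E_t^\top\sigma^t\|\le\xi_t\sqrt{nk}.\tag{6}$$

We use the matrix Bernstein inequality [Tro12] in the following form. Let $S_i$ be independent centered matrices with at most $n$ rows and columns and $\|S_i\|_{\mathrm{op}}\le L$. If $\sum_i\mathbb ES_iS_i^\top$ and $\sum_i\mathbb ES_i^\top S_i$ have norm at most $V$, then $\|\sum_iS_i\|_{\mathrm{op}}\le C(\sqrt{V\ell}+L\ell)$ with probability at least $1-n^{-3}$.

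With $V=2d$ and $L=1$, this gives $\|B_t\|_{\mathrm{op}}\le C\omega\ell$. With $V=2d\rho_t^2$ and $L=\rho_t$, it bounds each row of $B_tY_{t-1}$ by $C\omega\ell\rho_t$. Standard Gaussian tail bounds give $\|\Gamma_t\|_*\le C\sqrt\ell$ with probability $1-O(n^{-2})$. Together these show $\|E_t\|_*\le C\omega\ell\|Y_{t-1}\|_*\le\xi_t$.

The rows of $E_t$ are conditionally independent and centered, so

$$\mathbb E\|E_t^\top\sigma^t\|^2\le n(2d\rho_t^2+ks_t^2)\le11nk\,\omega^2\ell\,\|Y_{t-1}\|_*^2.$$

Markov's inequality gives the second part of (6). Since $r\le\ell$, (6) holds in all rounds with probability $1-O(\ell^{-2})$.

**Growth of the signal.** Define

$$x_t=\frac{\|\mu_t\|}{\xi_t},\qquad g=\frac{\theta pm}{4\ell^2\omega},\qquad x_{\min}=\frac{2\sqrt{nk}}m\le4\ell^2\sqrt{k/n}.$$

Since $m\ge n/(2\ell^2)$, we have $g\ge\sqrt\Lambda/(12\ell^4)\ge\sqrt\Lambda/\ell^5$. The hypothesis and $K\le n$ imply $\Lambda\ge\ell^{16}$. Consequently

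$$g\ge\ell^3\ge x_{\min},\qquad g^r\sqrt{k/n}\ge\ell^{3r}.\tag{7}$$

Suppose $t<r$ and $x_t\ge x_{\min}$. Then $\mu_{t+1}=\theta p(m\mu_t+E_t^\top\sigma^t)$, and (6) gives $\|\mu_{t+1}\|\ge\theta pm\|\mu_t\|/2$. Also $\|Y_t\|_*\le\|\mu_t\|+\xi_t$. Therefore

$$x_{t+1}\ge\frac{2g\,x_t}{1+x_t}\ge g\min\{1,x_t\}\ge x_{\min}.\tag{8}$$

To start the induction, note that $Y_0^\top\sigma^0\sim\mathcal N(0,mI_k)$. With probability $1-O(1/\ell)$, its norm is at least $\sqrt{mk}/\ell$ and $\|Y_0\|_*\le\ell$. On this event,

$$x_1\ge\frac{4g}{\ell^2}\sqrt{k/m}\ge\frac{4g}{\ell}\sqrt{k/n}\ge x_{\min}.$$

Iterating (8) and using (7), we get $x_r\ge\min\{g,\,g^{r-1}x_1\}\ge\ell^2$.

**Rounding.** We have $|V_r|\ge n-n/\ell\ge n/2$. The rank-one matrix $S=\sigma^r\mu_r^\top$ has norm at least $\sqrt{n/2}\,\|\mu_r\|$, while $\|E_r\|_{\mathrm{op}}\le\sqrt n\,\xi_r$. Let $\hat u$ be the top left singular vector of $Y_r=S+E_r$. Projecting the singular vector equation onto the orthogonal complement of $\sigma^r$ shows that the component of $\hat u$ in that complement has norm at most

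$$\frac{\|E_r\|_{\mathrm{op}}}{\|S\|_{\mathrm{op}}-\|E_r\|_{\mathrm{op}}}=O(\ell^{-2}).$$

Up to a global sign, $\hat u$ is thus within $O(\ell^{-2})$ of $\sigma^r/\sqrt{|V_r|}$. Each sign error contributes at least $1/|V_r|$ to the squared distance, so $O(n/\ell^4)$ vertices of $V_r$ are mislabeled. At most $n/\ell$ vertices lie outside $V_r$, and the overlap is therefore $1-O(1/\ell)$. ∎
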